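# Decision-Driven Regularization under Coupled Decisions

Claude

*Autonomous unpublished manuscript*

### The Sharp Rate of Consistency

Decision-driven regularization (DDR) trains a predictive model with a penalty built from the optimal value of a decision problem, in which the decisions for different data points may be coupled. Loke, Tang and Xiao give conditions under which the DDR weights converge, without a rate or a description of the limit. We determine the rate. With $N$ data points, $p$ weights and $m$ convex coupling constraints, the mean squared distance from the weights to an explicit deterministic centre is at most of order $\sqrt{p(p+m)}/N$. This holds for nonlinear costs and all log-concave noise, with no logarithmic factors and no non-degeneracy conditions on the constraints. For arbitrary feasible sets, a second-moment condition gives the order $\sqrt{p/N}$. Both bounds are attained by least squares with Gaussian noise. The parametric rate is therefore guaranteed exactly when $m=O(p)$, and under unrestricted coupling the weights can fluctuate on the scale $N^{-1/4}$.

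*Key words*: joint prediction and optimization, regularization, consistency, coupling constraints, concentration inequalities

## 1. Introduction

A firm that has predicted which customers may leave must still divide a retention budget among them. What it offers one customer limits what it can offer another. Loke, Tang and Xiao make such joint decisions a tenet of their DDR model, which adds to the training loss a function of the optimal value of one optimization problem over all data points.

This feature makes the model hard to analyze. The training objective is no longer a sum of independent terms, and a change in one observation can move every decision.

Theorem 1 of Loke et al. states that the DDR weights converge in probability. It fixes the dimension, requires the cost and its first two derivatives in the outcomes to be bounded, and assumes in its Condition (vi) that the estimated cost converges. It leaves open where the weights concentrate, how fast they do so, and whether coupling matters. We answer these three questions.

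### 1.1. Guarantees for Joint Prediction and Optimization

Loke et al. use the convexity method of Pollard (1991) and Knight and Fu (2000). Our comparisons refer to their manuscript; the model also appears in a later journal article, listed in the References. Finite-sample theory for related methods includes El Balghiti et al. (2019), Liu and Grigas (2021), Hu et al. (2022) and Tan et al. (2026). In these works each observation has its own decision problem, so the training criterion is an empirical average. General concentration results for empirical minimizers, such as Escande (2023), also concern averages.

The closest work on coupled problems has other targets. Gupta and Rusmevichientong (2021) and Gupta et al. (2021) estimate the performance of policies in weakly coupled linear problems. Li and Ye (2022) prove convergence of the dual prices of random linear programs under non-degeneracy conditions. We share their use of Lagrangian duality.

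Counting the $m$ multipliers as extra parameters suggests a mean squared error of order $(p+m)/N$. The true worst-case order is smaller: it is the geometric mean of $(p+m)/N$ and $p/N$. We know of no earlier rate for DDR with coupled decisions.

Our proof borrows three ideas. Boucheron and Massart (2011) showed that an empirical excess risk can fluctuate much less than its mean, and we prove a statement of this kind for a Lagrangian gap. To do so we use the entropy method (Boucheron et al. 2013), in the spirit of Bobkov and Ledoux (1997). We avoid covering numbers by combining the volume-shrinking argument of Blum and Kalai (1999) with a variant of the central condition of van Erven et al. (2015).

### 1.2. Contributions of this Paper

1. We prove a finite-sample consistency theorem for every feasible set, including integer sets (Theorem 1(a)). The dimension may grow and the model may be misspecified. Neither differentiability of the cost nor Condition (vi) is needed.
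2. With $m$ convex coupling constraints, we improve the rate to $\sqrt{p(p+m)}/N$ (Theorem 1(b)). The bound does not depend on the coefficients or right-hand sides of the constraints.
3. We prove matching lower bounds throughout the range of $m$ (Theorem 2). We also show that a single constraint can produce the slow rate if the noise is discrete or the decisions are binary.

#### Organization of Paper

Section 2 states the model and results. Section 3 shows how slow convergence arises, and Section 4 concludes. Proofs of the theorems and the proposition are in Appendix A.

## 2. Decision-Driven Regularization

We condition on the features $x_1,\dots,x_N$. The observed outcomes are $\tilde z_n=\check z_n+\epsilon_n$, with deterministic $\check z_n$ and independent $\epsilon_n$. The predictor $f(x;w)$ has weights in a non-empty closed convex set $\mathcal W\subseteq\mathbb R^p$. Decisions lie in a non-empty set $\mathcal Y\subseteq\mathbb R^N$, which may depend on $N$ and the features, but not on the noise.

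For a cost $c$ and a parameter $\mu<1$, the valuation function is

$$v(w)=\inf_{y\in\mathcal Y}\frac1N\sum_n\Big[\mu\,c(y_n;\tilde z_n)+(1-\mu)\,c\big(y_n;f(x_n;w)\big)\Big].\tag{1}$$

Given a convex loss $L:\mathbb R^p\to\mathbb R$ and $\lambda\ge0$, the DDR weights are

$$w^N\in\operatorname*{argmin}_{w\in\mathcal W}\ \frac1NL(w)+\lambda\,r\big(v(w)\big).\tag{DDR}$$

We compare $w^N$ with a centre that may depend on $N$. The following example explains why.

**Illustration 1.** Let $f(x;w)=w\in[-2,2]$ and $\check z_n=-1$, with bounded i.i.d. noise of mean zero. Take $L=\frac12\sum_n(\tilde z_n-w)^2$, $c=yz$, $r(v)=-v$, $\lambda=1$ and $\mu=0$. Let $\mathcal Y$ consist of the zero sequence and the indicators of the intervals $(j!/2,\,j!]$, $j\ge3$, each truncated at $N$.

The average cost of each fixed sequence tends to zero. However, with $\beta_N=\max_{y\in\mathcal Y}N^{-1}\sum_ny_n$, we have $v(w)=\beta_N\min\{w,0\}$ and $w^N=-1+\beta_N+o_P(1)$. For $j\ge4$, $\beta_N$ equals $1/2$ at $N=j!$ and $1/j$ at $N=j!/2$. Thus $w^N$ does not converge, and Condition (vi) is insufficient if read pointwise in $y$.

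### 2.1. The Centre and the Coupling

**Assumption 1.**

(i) *The cost $c$ is continuous, $c(y;f(x_n;w))$ is concave in $w\in\mathbb R^p$, and (1) is finite when $\tilde z=\check z$.*

(ii) *The function $r$ is convex, non-increasing and continuously differentiable, with $|r'|\le\ell$.*

(iii) *With $\omega_n=\sup_{y\in\mathcal Y}|c(y_n;\tilde z_n)-c(y_n;\check z_n)|$, the quantity $s^2=N^{-1}\sum_n\mathbb E\,\omega_n^2$ is finite.*

(iv) *There are a deterministic convex $\bar L:\mathbb R^p\to\mathbb R$, which is $\alpha$-strongly convex on $\mathcal W$ in a norm $\|\cdot\|$, and a random variable $\zeta\ge0$, such that*

$$\big|(L/N-\bar L)(w)-(L/N-\bar L)(w')\big|\le\zeta\|w-w'\|+\zeta^2/\alpha\qquad\forall w,w'\in\mathcal W.$$

Part (iii) holds for bounded costs under any noise. It also holds for costs that are uniformly Lipschitz in $z$ when the noise has finite variance.

Part (iv) is a stronger, quantitative form of the requirement in Loke et al. that the unregularized learner be consistent. For least squares with a design $X$ of rank $p$, take

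$$L=\tfrac12\|\tilde z-Xw\|_2^2,\qquad \bar L=\tfrac1{2N}\|\check z-Xw\|_2^2,\qquad \|w\|=\|Xw\|_2/\sqrt N.\tag{2}$$

Then $\alpha=1$ and $\zeta=\|P\epsilon\|_2/\sqrt N$, where $P$ is the orthogonal projection onto the range of $X$. Centred noise of variance $\sigma^2$ gives $\mathbb E\zeta^2=\sigma^2p/N$. A ridge or LASSO penalty can be added to both $L/N$ and $\bar L$.

**Definition 1 (Centre).** Let $\bar v=\mathbb Ev$. The *centre* $\bar w^N$ is the unique minimizer of $\bar L+\lambda r(\bar v)$ over $\mathcal W$.

**Definition 2 (Regular noise).** A real random variable $Z$ is *$K$-regular* if

$$\int_a^b\min\{\mathbb P(Z\le x),\mathbb P(Z>x)\}\,dx\le K\,\mathbb P(a<Z<b)\qquad\forall a<b.$$

This is Cheeger's isoperimetric condition on the line. Every log-concave variable of variance $\sigma^2$ is $\sqrt3\sigma$-regular (Bobkov 1999, Section 4).

**Assumption 2.**

(i) *The indices are partitioned into groups $B$ of size at most $d$, and*

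$$\mathcal Y=\Big\{y\in\prod_B\mathcal Y_B:\ g_i(y):=\sum_Bg_{iB}(y_B)\le0,\quad i=1,\dots,m\Big\},$$

*where each $\mathcal Y_B\subseteq[0,1]^B$ is compact and convex, and each $g_{iB}$ is continuous and convex.*

(ii) *Both $c(\cdot;z)$ and $\mu c(\cdot;z)$ are convex on $[0,1]$. For some $H>0$,*

$$|c(y;z)-c(y';z)-c(y;z')+c(y';z')|\le H|y-y'||z-z'|.$$

(iii) *Every $\epsilon_n$ is $K$-regular.*

Constraints within a group do not count towards $m$. We assume neither Slater's condition nor the existence or uniqueness of multipliers.

### 2.2. Properties of DDR

#### Consistency

**Theorem 1 (Rate of Consistency).** *Under Assumption 1, there is a random variable $\mathcal E\ge0$ with*

$$\|w^N-\bar w^N\|\le\frac{3\zeta}{\alpha}+\sqrt{\frac{2\mathcal E}{\alpha}},\tag{3}$$

*which satisfies the following bounds.*

(a) *For every feasible set,*

$$\mathbb E\,\mathcal E\le17\,\lambda\ell|\mu|\,s\sqrt{p/N}.$$

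(b) *If Assumption 2 also holds and $r'$ is $\ell'$-Lipschitz, then*

$$\mathbb E\,\mathcal E\le2^{11}\lambda\ell|\mu|HKd\,\frac{\sqrt{p(p+m)}}N+\frac{\lambda\ell'\mu^2s^2}{2N}.$$

*If moreover $r$ is affine, then for every $t>0$, with probability at least $1-e^{-t}$,*

$$\mathcal E\le2^{11}\lambda\ell|\mu|HKd\,\frac{\sqrt{(p+t)(p+m+t)}}N.$$

The first term in (3) is the error of the learner, and the second is the error added by the regularizer.

Suppose that $\zeta\to0$ in probability, $p=o(N)$, and $\lambda,\ell,|\mu|,s,1/\alpha$ stay bounded. Then $\|w^N-\bar w^N\|\to0$ in probability for every sequence of feasible sets. In particular, for a fixed dimension and norm, $w^N$ converges in probability *if and only if* $\bar w^N$ converges, and the limits agree. This is the exact replacement for Condition (vi).

As in Loke et al., consistency here does not mean recovery of the true weights. Illustration 1 shows that a fixed $\lambda$ can leave a bias.

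#### Sharpness

Consider the instances with loss and norm (2), $\mathcal W=\mathbb R^p$, $f(x;w)=x^\top w$, $\check z=X\check w$, $c=yz$, $r(v)=-v$ and i.i.d. $\mathcal N(0,\sigma^2)$ noise. Let $\mathcal Y$ be a product of closed subintervals of $[0,1]$, intersected with at most $m$ half-spaces. Define

$$\mathcal R(N,p,m)=\sup_{X,\check w,\mathcal Y}\ \inf_{w_0\in\mathbb R^p}\mathbb E\|w^N-w_0\|^2.$$

The infimum lets each instance use its best deterministic centre.

**Theorem 2 (Sharpness).** *Let $N\ge2p$, $\lambda,\sigma>0$, $\mu\in[-1,1)$ and $m_*=\min\{m,N\}$.*

(a) *For a universal constant $C$,*

$$\frac{\sigma^2p+\lambda\min\{|\mu|,1-\mu\}\,\sigma\sqrt{p(p+m_*)}}{100N}\le\mathcal R(N,p,m)\le C\,\frac{\sigma^2p+\lambda|\mu|\sigma\sqrt{p(p+m_*)}}N.$$

(b) *For fixed $\lambda$, $\sigma$ and $\mu\ne0$, the order $\sqrt{p(p+m_*)}/N$ is attained even when the features are the indicators of $p$ disjoint blocks of $\lfloor N/p\rfloor$ points.*

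For $\mu\in[-1,\frac12]$, the two sides of (a) agree up to a universal factor in all six parameters. For fixed $\lambda$, $\sigma$ and $\mu\neq0$, Table 1 lists the regimes.

| Coupling constraints | Order of the worst-case mean squared fluctuation |
|---|---|
| $m\le p$ | $p/N$ |
| $p\le m\le N$ | $\sqrt{pm}/N$ |
| $m\ge N$, or arbitrary $\mathcal Y\subseteq[0,1]^N$ | $\sqrt{p/N}$ |

**Table 1** The effect of coupling on the DDR weights

### 2.3. Special Cases

**Case of $\mu=0$.** Loke et al. relate this case to joint estimation and robustness optimization. Here $\mathcal E=0$, so the rate of the learner is kept under any coupling. The slower rates come entirely from using observed outcomes in the valuation function.

**Case of $\mu=-1$.** This is their hybrid of least squares and SPO+. For costs affine in $y$, the convexity required in Assumption 2(ii) holds, and both theorems apply.

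**Route choice.** Their experiments choose one of $d$ routes, with cost $y\min\{z,\eta\}$ and uniform noise. Index each pair of an observation and a route by $n$. Then Assumption 2 holds with simplices as groups, $m=0$ and $H=1$. This cost is not differentiable in $z$, but Theorem 1(b) covers it.

## 3. Analytical Illustration

The examples and lower bounds use a standard dual formula.

**Proposition 1.** *Take the loss (2), $f=x^\top w$, $\mathcal W=\mathbb R^p$, $c=yz$, $r(v)=-v$, $\lambda>0$ and a compact convex $\mathcal Y$. Then $Xw^N=P\tilde z+\lambda(1-\mu)Py^*$, where $y^*$ is any minimizer over $\mathcal Y$ of*

$$y^\top\big(\mu\tilde z+(1-\mu)P\tilde z\big)+\tfrac12\lambda(1-\mu)^2\|Py\|_2^2.\tag{4}$$

The lower bound exploits the following mechanism. If $k$ decisions must move together, their pooled noise in (4) has size $\sqrt k$. This offsets the quadratic cost of moving $Py$ by about $k^{1/4}$. Giving each weight $k\approx m/p$ tied decisions produces a total variance of order $p\sqrt k\approx\sqrt{pm}$.

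The next two examples show that Theorem 1(b) fails if either regularity of the noise or convexity of $\mathcal Y$ is dropped.

**Illustration 2 (Discrete noise).** In Proposition 1, let $p=\lambda=1$, $\mu=\frac12$, $\check z_n=x_n/2$, and let the $\epsilon_n$ be uniform signs. Split $N=2M$ points into halves $A$ and $B$, with $x_n=0$ on $A$ and $x_n=1$ on $B$. On $[0,1]^N$, impose the single constraint

$$\sum_Ay_n\le M/2+M^{-1/4}\sum_By_n.$$

Let $M/2+\sqrt MZ_M$ and $N_B$ be the numbers of negative signs in $A$ and $B$, and let $\bar\epsilon$ be the mean noise on $B$. Fix $\sum_By_n=M^{3/4}u$ and minimize (4) subject to this. After dropping a constant and dividing by $\sqrt M$, the value is

$$\tfrac18u^2-\tfrac12\min\{Z_M,u\}+\tfrac12M^{1/4}\bar\epsilon\,u+M^{-1/2}(M^{3/4}u-N_B)_+.$$

The last two terms vanish in probability, uniformly for bounded $u$. By convexity, the minimizer is $u=\min\{(Z_M)_+,2\}+o_P(1)$. Since $w^N=\frac12+\bar\epsilon+\frac12M^{-1/4}u$,

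$$M^{1/4}\big(w^N-\tfrac12\big)\Rightarrow\tfrac12\min\{Z_+,2\},\qquad Z\sim\mathcal N(0,\tfrac14).$$

**Illustration 3 (Binary decisions).** For binary variables, the single equation $\sum_{n\le k}y_n=ky_1$ ties $k$ decisions together. With $c=yz$, the valuation depends only on the convex hull of $\mathcal Y$. The construction for Theorem 2(a), with $p=1$ and $k=\lfloor N/2\rfloor$, therefore gives mean squared fluctuations of order $N^{-1/2}$ with one equation and Gaussian noise.

## 4. Conclusion

The worst-case rate of consistency of DDR is set by the number of constraints that couple its decisions. Up to order $p$ constraints leave the parametric rate intact. Beyond that, the mean squared fluctuation grows like $\sqrt m$, until it saturates at order $\sqrt{p/N}$.

We have not optimized the numerical constants, and we do not know the best dependence on the group size $d$. The results concern the weights. Their consequences for out-of-sample decision cost remain to be studied.

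## Appendix

## A. Omitted Proofs

For an integrable random variable $Y$, write $\psi_Y(\eta)=\log\mathbb Ee^{\eta(Y-\mathbb EY)}$. By Hölder's inequality, $\psi_Y(\eta)$ is convex in $Y$. In particular, $\psi_{\int Y_tdt}\le\int\psi_{Y_t}dt$ for integrals over an interval of length at most one.

### A.1. Proof of Theorem 1(a)

We begin with a quantitative convexity lemma.

**Lemma 1.** *Let $G$ be a random continuous convex function on a convex set $\Theta\subseteq\mathbb R^q$. Suppose that $G(\bar\theta)=0$ at a deterministic point $\bar\theta$, and that $0\le\bar G:=\mathbb EG<\infty$. If $\eta>0$ and $a\ge0$ satisfy*

$$\psi_{G(\theta)}(\pm\eta)\le\tfrac12\eta\bar G(\theta)+a\qquad\forall\theta\in\Theta,$$

*then $V=-\inf G$ satisfies $\mathbb Ee^{\eta V/4}\le2^qe^a$. Consequently, $\mathbb EV\le4(q\log2+a)/\eta$.*

*Proof.* By monotone convergence, we may assume that $\Theta$ is bounded. Passing to its affine hull, we may assume that it has positive volume. Define the following integrals over $\Theta$:

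$$Z=\int e^{-\eta\bar G/2},\qquad I_1=\int e^{-\eta G},\qquad I_2=\int e^{\eta G/2-\eta\bar G}.$$

For any $\theta_1\in\Theta$, the substitution $\theta\mapsto(\theta+\theta_1)/2$ and convexity give

$$I_1\ge2^{-q}e^{-\eta G(\theta_1)/2}\int e^{-\eta G/2}.$$

By Cauchy–Schwarz, $Z^2\le I_2\int e^{-\eta G/2}$. Hence $e^{\eta V/2}\le2^qI_1I_2/Z^2$.

The hypothesis gives $\mathbb EI_1\le e^aZ$. With Jensen's inequality, it also gives $\mathbb EI_2\le e^{a/2}\int e^{-\eta\bar G/4}$. The substitution $\theta\mapsto(\theta+\bar\theta)/2$ shows that the last integral is at most $2^qZ$. Therefore

$$\mathbb Ee^{\eta V/4}\le2^{q/2}\sqrt{\mathbb EI_1\,\mathbb EI_2}\,/Z\le2^qe^a.\qquad\square$$

**Separating the learning error.** Write $\bar w=\bar w^N$. Let $w^\circ$ minimize $\Lambda^\circ=\bar L+\lambda r(v)$ over $\mathcal W$, and define

$$\mathcal E=\Lambda^\circ(\bar w)-\Lambda^\circ(w^\circ).$$

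Since $v$ is concave, $\Lambda^\circ$ is $\alpha$-strongly convex. Thus $\|\bar w-w^\circ\|^2\le2\mathcal E/\alpha$. Optimality of $w^N$ and Assumption 1(iv) give

$$\tfrac\alpha2\|w^N-w^\circ\|^2\le\Lambda^\circ(w^N)-\Lambda^\circ(w^\circ)\le\zeta\|w^N-w^\circ\|+\zeta^2/\alpha.$$

So $\|w^N-w^\circ\|\le(1+\sqrt3)\zeta/\alpha$, which proves (3).

**Linearizing $r$.** Put $v_0=\bar v(\bar w)$ and $\bar\lambda=-\lambda r'(v_0)\in[0,\lambda\ell]$. Define

$$\Phi=N(\bar L-\bar\lambda v),\qquad V=\Phi(\bar w)-\min_{\mathcal W}\Phi,\qquad b=\bar\lambda|\mu|.$$

The convex functions $\mathbb E\Phi/N$ and $\bar L+\lambda r(\bar v)$ have the same directional derivatives at $\bar w$. Hence $\bar w$ minimizes $\mathbb E\Phi$ over $\mathcal W$.

Let $\beta(u)=r(u)-r(v_0)-r'(v_0)(u-v_0)\ge0$. Then $\Lambda^\circ$ equals $\Phi/N+\lambda\beta(v)$ up to a constant, so

$$\mathcal E\le V/N+\lambda\beta\big(v(\bar w)\big).\tag{5}$$

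Replacing $\tilde z_n$ by $\check z_n$ changes $v$ by at most $|\mu|\omega_n/N$. The Efron–Stein inequality therefore gives $\operatorname{Var}v(\bar w)\le\mu^2s^2/N$. We always have $\beta(u)\le\ell|u-v_0|$, and we have $\beta(u)\le\ell'(u-v_0)^2/2$ when $r'$ is $\ell'$-Lipschitz. In these two cases, respectively,

$$\mathbb E\beta(v(\bar w))\le\frac{\ell|\mu|s}{\sqrt N},\qquad \mathbb E\beta(v(\bar w))\le\frac{\ell'\mu^2s^2}{2N}.\tag{6}$$

It remains to bound $V$. If $bs=0$, then $V=0$, so assume $bs>0$.

**Truncation.** Set $T=s\sqrt{N/p}$. Obtain $\Phi^T$ from $\Phi$ by replacing $\tilde z_n$ with $\check z_n$ whenever $\omega_n>T$. Then

$$\mathbb E\sup_w|\Phi-\Phi^T|\le b\sum_n\mathbb E[\omega_n\mathbf 1\{\omega_n>T\}]\le bs\sqrt{Np}.\tag{7}$$

Let $w^T$ minimize $\mathbb E\Phi^T$ over $\mathcal W$, and put $G(w)=\Phi^T(w)-\Phi^T(w^T)$. Fix $w$. Let $G^{(n)}$ be the value of $G(w)$ with the $n$th outcome set to $\check z_n$, and let

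$$A_n=\mathbb E[G(w)-G^{(n)}\mid\epsilon_1,\dots,\epsilon_n].$$

The Doob martingale differences of $G(w)$ are $A_n-\mathbb E[A_n\mid\epsilon_1,\dots,\epsilon_{n-1}]$, and $|A_n|\le2b\omega_n\mathbf 1\{\omega_n\le T\}$. Take $\eta=1/(2bT)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\psi_{G(w)}(\pm\eta)\le\sum_n\mathbb E\omega_n^2/T^2=p.$$

Lemma 1 now yields

$$\min\mathbb E\Phi^T-\mathbb E\min\Phi^T\le8(1+\log2)\,bTp\le14\,bs\sqrt{Np}.$$

Since $\mathbb EV=\min\mathbb E\Phi-\mathbb E\min\Phi$, two uses of (7) give $\mathbb EV\le16\,bs\sqrt{Np}$. Combining this with (5) and (6) proves part (a). $\square$

### A.2. Proof of Theorem 1(b)

We keep the notation $\Phi$, $V$, $\bar\lambda$ and $b>0$. Two further lemmas are needed.

**Lemma 2.** *Let $Z$ be $K$-regular, with law $\nu$.*

(i) *If $\varphi$ is $\gamma$-Lipschitz, then $\varphi(Z)$ is $\gamma K$-regular.*

(ii) *If also $\gamma K<1$, then $e^\varphi$ is $\nu$-integrable, and the law proportional to $e^\varphi\nu$ is $K/(1-\gamma K)$-regular.*

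(iii) *For $a,a'\in\mathbb R$, let $I$ be the open interval between them, and let $Y=(Z-a)_+-(Z-a')_+$. For $|\eta|<1/K$,*

$$\psi_Y(\eta)\le\frac{K\eta^2}{1-K|\eta|}\,\mathbb E\big[|Z-a|\mathbf 1\{Z\in I\}\big].$$

*Proof.* Let $x_0$ be a median of $Z$, and let $S(x)=\mathbb P(Z>x)$. Regularity says that $\min\{S,1-S\}\,dx\le K\nu(dx)$ as measures. On $(x_0,\infty)$ this reads $S\,dx\le-K\,dS$. Therefore

$$e^{x/K}S(x)\ \text{ is non-increasing on }[x_0,\infty).\tag{8}$$

The reflected statement holds to the left of $x_0$.

(i) Fix $a<a'$, and let $\chi$ be $\varphi$ clipped to $[a,a']$. Then

$$\int_a^{a'}\min\{\mathbb P(\varphi(Z)\le x),\mathbb P(\varphi(Z)>x)\}\,dx\le\mathbb E|\chi(Z)-\chi(x_0)|\le\int|\chi'|\min\{S,1-S\}\,dx.$$

Almost everywhere, $|\chi'|\le\gamma\mathbf 1\{a<\varphi<a'\}$. The last integral is thus at most $\gamma K\,\mathbb P(a<\varphi(Z)<a')$.

(ii) For $x\ge x_0$, (8) gives

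$$\int_{(x,\infty)}e^\varphi d\nu\le e^{\varphi(x)}\Big[S(x)+\int_0^\infty\gamma e^{\gamma t}S(x+t)\,dt\Big]\le\frac{e^{\varphi(x)}S(x)}{1-\gamma K}.$$

Now use $S\,dx\le K\nu(dx)$, and argue symmetrically for $x<x_0$.

(iii) Let $Y_0$ be the value of $Y$ at $Z=x_0$. Put $\tau=|\eta|$ and $\phi(x)=e^x-1-x$. The inequalities $\log x\le x-1$ and $\phi(x)\le\phi(|x|)$ give $\psi_Y(\eta)\le\mathbb E\phi(\tau|Y-Y_0|)$.

If $I\cap(x_0,\infty)$ is empty, the event $Z>x_0$ contributes nothing to this expectation. Otherwise write the intersection as $(u,u+l)$. The contribution is then

$$\int_0^l\tau(e^{\tau t}-1)S(u+t)\,dt.$$

The function $(e^{\tau t}-1)/t$ is non-decreasing, while $e^{t/K}S(u+t)\mathbf 1\{t<l\}$ is non-increasing by (8). Chebyshev's association inequality, under the density $K^{-2}te^{-t/K}$ on $(0,\infty)$, bounds the contribution by

$$\frac{\tau^2}{1-K\tau}\int_0^l tS(u+t)\,dt.$$

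Either $a\le u$ or $a=u+l$. In the first case, $t\le|u+t-a|$. In the second, monotonicity of $S$ gives $\int_0^ltS(u+t)dt\le\int_0^l(l-t)S(u+t)dt$. In both cases,

$$\int_0^ltS(u+t)\,dt\le\int_u^{u+l}|x-a|S(x)\,dx\le K\,\mathbb E\big[|Z-a|\mathbf 1\{Z\in I,\ Z>x_0\}\big].$$

Adding the reflected bound for $Z<x_0$ completes the proof. $\square$

Let $\mathcal Y^0=\prod_B\mathcal Y_B$, and let $h(t,z)=-\bar\lambda\mu c(t;z)$, which is concave in $t$. Put

$$\kappa_0=bHK,\qquad\kappa=d\kappa_0.$$

For a deterministic continuous convex function $U$ on $\mathcal Y^0$, define

$$\Psi_U=\max_{y\in\mathcal Y^0}\Big\{\sum_nh(y_n,\tilde z_n)-U(y)\Big\}.$$

This is integrable, because $|c(t;\tilde z_n)-c(t;\check z_n)|\le\omega_n+H|\epsilon_n|$ for $t\in[0,1]$. Call $U$ *separable* if it is a sum of functions of the individual $y_B$. The next lemma is the main step.

**Lemma 3.** *Let $U_1,U_2,U$ be continuous and convex on $\mathcal Y^0$. Suppose that $U_1,U_2$ are separable and $U\ge(U_1+U_2)/2$. Put $G_i=\Psi_{U_i}-\Psi_U$ and $J=G_1+G_2$. Then $J\ge0$, and*

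$$\psi_{G_i}(\eta)\le8\kappa\eta^2\,\mathbb EJ\qquad\text{for }|\eta|\le1/(8\kappa),\quad i=1,2.$$

*Proof.* **Step 1: One coordinate.** Fix $n$ and all outcomes other than $\tilde z_n$. Let $[t_-,t_+]$ be the range of $y_n$ on $\mathcal Y^0$, and set

$$u(t)=\min\Big\{U(y)-\sum_{j\ne n}h(y_j,\tilde z_j):\ y\in\mathcal Y^0,\ y_n=t\Big\}.$$

Define $u_i$ from $U_i$ in the same way. These functions are finite, convex and lower semicontinuous on $[t_-,t_+]$, hence continuous.

All derivatives below are right derivatives. Let $\xi_t=\partial_th(t,\tilde z_n)$, which is $bH$-Lipschitz in $\tilde z_n$ by Assumption 2(ii). A continuous concave function $q$ on $[t_-,t_+]$ has maximum $q(t_-)+\int(q')_+$. Consequently,

$$G_i=u(t_-)-u_i(t_-)+\int_{t_-}^{t_+}\big[(\xi_t-u_i'(t))_+-(\xi_t-u'(t))_+\big]\,dt.\tag{9}$$

In particular, $G_i$ is $bH$-Lipschitz in each outcome. By (8), $\mathbb Ee^{\eta|G_i|}<\infty$ for $\eta<1/\kappa_0$. Define

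$$D_{in}=\int_{t_-}^{t_+}|\xi_t-u_i'(t)|\,\mathbf 1\{\xi_t\text{ lies strictly between }u_i'(t)\text{ and }u'(t)\}\,dt.$$

**Step 2: A bound by regret.** Let $y^*$ attain $\Psi_U$. The problem defining $\Psi_{U_i}$ splits over the groups. Let $\rho_{iB}\ge0$ be the suboptimality of $y_B^*$ in the subproblem for group $B$. Then

$$\sum_B(\rho_{1B}+\rho_{2B})=J+U_1(y^*)+U_2(y^*)-2U(y^*)\le J.$$

For $n\in B$, consider the point that equals $y^*$ on $B$ and is optimal for $\Psi_{U_i}$ on the other groups. It is feasible in the definition of $u_i(y_n^*)$, so

$$\rho_{iB}\ge\Psi_{U_i}-h(y_n^*,\tilde z_n)+u_i(y_n^*)=\int_{t_-}^{t_+}\big[(\xi_t-u_i')_+-(\xi_t-u_i')\mathbf 1\{t<y_n^*\}\big]\,dt.$$

The integrand is non-negative. Since $y_n^*$ maximizes $h(\cdot,\tilde z_n)-u$, we have $t\ge y_n^*$ when $\xi_t<u'(t)$, and $t<y_n^*$ when $\xi_t>u'(t)$. The integrand therefore equals $|\xi_t-u_i'(t)|$ whenever $\xi_t$ lies strictly between $u_i'(t)$ and $u'(t)$. Thus $D_{in}\le\rho_{iB}$, and

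$$0\le\sum_n(D_{1n}+D_{2n})\le dJ.\tag{10}$$

**Step 3: Entropy.** Write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. A subscript $n$ denotes integration over $\tilde z_n$ alone. We use tensorization and duality (Boucheron et al. 2013, Chapter 4):

$$\operatorname{Ent}(Y)\le\sum_n\mathbb E\operatorname{Ent}_n(Y),\qquad \mathbb E[QY]\le\operatorname{Ent}(Y)+\mathbb EY\log\mathbb Ee^Q.$$

Let $G$ be one of $G_1$, $G_2$ and $J/2$, and let $|\eta|\le1/(8\kappa)$. With the other outcomes fixed, let $\mathbb E'$ denote expectation under the law of $\tilde z_n$ tilted by $e^{\eta G}$. By Lemma 2(i) and (ii), each $\xi_t$ is $\kappa_0/(1-|\eta|\kappa_0)$-regular under this law.

Apply Lemma 2(iii) to each integrand in (9), and use the convexity of $\psi$. Since $\kappa_0/(1-2|\eta|\kappa_0)\le2\kappa_0$, we obtain

$$\frac{\operatorname{Ent}_n(e^{\eta G})}{\mathbb E_ne^{\eta G}}=\log\mathbb E'e^{-\eta(G-\mathbb E'G)}\le2\kappa_0\eta^2\,\mathbb E'[D_{1n}+D_{2n}].$$

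Tensorization and (10) now give

$$\operatorname{Ent}(e^{\eta G})\le2\kappa\eta^2\,\mathbb E[Je^{\eta G}].\tag{11}$$

**Step 4: Integration.** First take $G=J/2$ and $\varphi(\eta)=\log\mathbb Ee^{\eta J/2}$. Then (11) reads $(\varphi/\eta)'\le4\kappa\varphi'$. Integrating from zero gives $(1-4\kappa\eta)\varphi(\eta)\le\eta\,\mathbb EJ/2$ for $\eta>0$. At $\eta=1/(8\kappa)$, this is

$$\log\mathbb Ee^{J/(16\kappa)}\le\mathbb EJ/(8\kappa).$$

Next take $G=G_i$. Duality with $Q=J/(16\kappa)$ gives

$$\mathbb E[Je^{\eta G}]\le16\kappa\operatorname{Ent}(e^{\eta G})+2\,\mathbb EJ\,\mathbb Ee^{\eta G}.$$

Substitute this into (11), and use $32\kappa^2\eta^2\le\frac12$. The result is $\operatorname{Ent}(e^{\eta G})\le8\kappa\eta^2\,\mathbb EJ\,\mathbb Ee^{\eta G}$, that is, $(\psi_G/\eta)'\le8\kappa\,\mathbb EJ$. Integrating from zero in either direction proves the lemma. $\square$

We now prove part (b).

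**The Lagrangian.** Fix $R>0$. For $\vartheta=(w,\pi)\in\mathcal W\times[0,R]^m$, define

$$U_\vartheta(y)=\bar\lambda(1-\mu)\sum_nc\big(y_n;f(x_n;w)\big)+\pi^\top g(y)-N\bar L(w),\qquad F(\vartheta)=\Psi_{U_\vartheta},\qquad\bar F=\mathbb EF.$$

The function $U_\vartheta(y)$ is separable and convex in $y$, and concave in $\vartheta$. Hence $F$ is convex.

Apply Lemma 3 to $U_\vartheta$, $U_{\vartheta'}$ and $U=U_{(\vartheta+\vartheta')/2}$. Since $F(\vartheta)-F(\vartheta')=G_1-G_2$, Cauchy–Schwarz gives, for $|\eta|\le1/(16\kappa)$,

$$\psi_{F(\vartheta)-F(\vartheta')}(\eta)\le32\kappa\eta^2\Big[\bar F(\vartheta)+\bar F(\vartheta')-2\bar F\big(\tfrac{\vartheta+\vartheta'}2\big)\Big].\tag{12}$$

Let $\Phi_R(w)=\min_{\pi\in[0,R]^m}F(w,\pi)$ and $\bar\Phi_R=\mathbb E\Phi_R$. By the minimax theorem,

$$\Phi_R(w)=\Psi_U\quad\text{for}\quad U=U_{(w,0)}+R\sum_i(g_i)_+.\tag{13}$$

As $R\to\infty$, the maximizers in (13) violate the constraints by $O(1/R)$. Compactness of $\mathcal Y^0$ then gives $\Phi_R(w)\downarrow\Phi(w)$. The expectations converge too, because $\Phi(w)\le\Phi_R(w)\le F(w,0)$.

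**The Lagrangian gap.** Fix $w$, choose a minimizer $\pi_w$ of $\bar F(w,\cdot)$ on $[0,R]^m$, and define

$$\Gamma(w)=F(w,\pi_w)-\Phi_R(w)\ge0.$$

For $\vartheta=(w,\pi)$ and $\vartheta'=(w,\pi_w)$, the bracket in (12) is at most $\bar F(w,\pi)-\bar F(w,\pi_w)$. So Lemma 1 applies to $\pi\mapsto F(w,\pi)-F(w,\pi_w)$, with $q=m$, $a=0$ and $\eta=1/(64\kappa)$. It gives

$$\mathbb E\Gamma(w)\le256\kappa m\log2\le180\kappa m.\tag{14}$$

Now apply Lemma 3 with $U_1=U_2=U_{(w,\pi_w)}$ and with $U$ from (13). We have $U\ge U_1$ because $\pi_w\in[0,R]^m$. Here $G_1=\Gamma(w)$ and $J=2\Gamma(w)$, so

$$\psi_{\Gamma(w)}(\eta)\le2880\,\kappa^2\eta^2m\qquad\text{for }|\eta|\le1/(8\kappa).\tag{15}$$

Thus the gap has mean $O(\kappa m)$ but fluctuations of only $O(\kappa\sqrt m)$. When $m=0$, the gap vanishes and both bounds are trivial.

**Increments of $\Phi$.** Fix $w\in\mathcal W$, and put $\vartheta=(w,\pi_w)$ and $\vartheta'=(\bar w,\pi_{\bar w})$. Then

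$$\Phi_R(w)-\Phi_R(\bar w)=\big[F(\vartheta)-F(\vartheta')\big]-\Gamma(w)+\Gamma(\bar w).$$

By (14) and $F\ge\Phi_R$, the bracket in (12) is at most $j_R+360\kappa m$, where

$$j_R=\bar\Phi_R(w)+\bar\Phi_R(\bar w)-2\bar\Phi_R\big(\tfrac{w+\bar w}2\big).$$

Hölder's inequality with exponents $2,4,4$, together with (12) and (15), gives

$$\psi_{\Phi_R(w)-\Phi_R(\bar w)}(\eta)\le64\kappa\eta^2(j_R+720\kappa m)\qquad\text{for }|\eta|\le1/(32\kappa).$$

Let $G(w)=\Phi(w)-\Phi(\bar w)$. Since $\bar w$ minimizes $\mathbb E\Phi$, we have $\lim_Rj_R\le\mathbb EG(w)$. By Fatou's lemma,

$$\psi_{G(w)}(\eta)\le64\kappa\eta^2\big(\mathbb EG(w)+720\kappa m\big)\qquad\text{for }|\eta|\le1/(32\kappa).$$

**Conclusion.** Take $\eta=\gamma/(128\kappa)$ with $\gamma\in(0,1]$. The last bound is at most $\frac12\eta\,\mathbb EG(w)+3\gamma^2m$. Lemma 1, now in dimension $p$, gives

$$\mathbb E\exp\Big(\frac{\gamma V}{512\kappa}\Big)\le\exp(p+3\gamma^2m).$$

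Choose $\gamma^2=(p+t)/(p+m+t)$, so that $\gamma^2m\le p+t$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$V\le2^{11}\kappa\sqrt{(p+t)(p+m+t)}.$$

With $t=0$, Jensen's inequality gives $\mathbb EV\le2^{11}\kappa\sqrt{p(p+m)}$. Finally, $\kappa\le\lambda\ell|\mu|HKd$, and $\beta=0$ when $r$ is affine. Part (b) follows from (5) and (6). $\square$

### A.3. Proof of Proposition 1

Multiplied by $N$, the objective of (DDR) is

$$\max_{y\in\mathcal Y}\Big\{\tfrac12\|\tilde z-Xw\|_2^2-\lambda y^\top\big(\mu\tilde z+(1-\mu)Xw\big)\Big\}.$$

The expression in braces is strongly convex in $w$ and linear in $y$, and $\mathcal Y$ is compact and convex. A saddle point therefore exists. For fixed $y$, the minimizing $w$ satisfies $Xw=P\tilde z+\lambda(1-\mu)Py$. Substituting it leaves a constant minus $\lambda$ times (4). $\square$

### A.4. Proof of Theorem 2

**Upper bound.** By (3), $\mathbb E\|w^N-\bar w^N\|^2\le18\sigma^2p/N+4\,\mathbb E\mathcal E$. For $m\le N$, use Theorem 1(b) with $d=H=\ell=1$, $\ell'=0$ and $K=\sqrt3\sigma$. For $m>N$, or arbitrary $\mathcal Y\subseteq[0,1]^N$, use Theorem 1(a) with $s\le\sigma$.

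**Lower bound in (a).** The instance $\mathcal Y=\{0\}$ is ordinary least squares, so

$$N\mathcal R\ge\sigma^2p.\tag{16}$$

This settles $\mu=0$. Otherwise, put $M=\lfloor N/p\rfloor$ and $k=\max\{1,\lfloor m_*/(2p)\rfloor\}$. Then

$$2k\le M,\qquad 2(k-1)p\le m,\qquad p\sqrt k\ge\sqrt{p(p+m_*)/5}.$$

Form $p$ disjoint blocks of $M$ points, and take $\check w=0$. In each block, require the first $k$ decisions to share a value $t\in[0,1]$. Fix all other decisions at zero through their intervals. This uses $2(k-1)p$ half-spaces. Set

$$\delta^2=\min\Big\{k,\ \frac{|\mu|\sigma\sqrt k}{\lambda(1-\mu)^2}\Big\},\qquad\delta>0.$$

Let the column $X_j$ equal $\delta/k$ on the tied points of block $j$, equal $\sqrt{1-\delta^2/k}$ on one further point of that block, and vanish elsewhere. Then $X^\top X$ is the identity, and $\|w\|^2=\|w\|_2^2/N$.

Problem (4) separates over the blocks. In block $j$, it minimizes $tW+\frac12\lambda(1-\mu)^2\delta^2t^2$ over $t\in[0,1]$, where

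$$W=\mu\sum_{n\text{ tied}}\epsilon_n+(1-\mu)\delta X_j^\top\epsilon.$$

This is a centred Gaussian variable with variance $\sigma^2[\mu^2k+(1-\mu^2)\delta^2]\ge\sigma^2\mu^2k$. The optimal $t$ is zero when $W\ge0$, which has probability $1/2$. It is one when $W\le-|\mu|\sigma\sqrt k$, which has probability at least $0.15$. Thus $\operatorname{Var}t\ge(0.5\times0.15)/0.65>1/10$.

By Proposition 1, $w_j^N=X_j^\top\epsilon+\lambda(1-\mu)\delta t$. With $A=\lambda^2(1-\mu)^2\delta^2$, it follows that

$$A/10\le2\operatorname{Var}w_j^N+2\sigma^2.$$

Summing over $j$ and using (16) gives $pA\le40N\mathcal R$. Moreover,

$$\sigma^2+A=\sigma^2+\min\{\lambda^2(1-\mu)^2k,\ \lambda|\mu|\sigma\sqrt k\}\ge\lambda\min\{|\mu|,1-\mu\}\,\sigma\sqrt k.$$

Hence $42N\mathcal R\ge\sigma^2p+\lambda\min\{|\mu|,1-\mu\}\,\sigma p\sqrt k$. Since $42\sqrt5<100$, part (a) follows.

**Lower bound in (b).** Constants may now depend on $\lambda,\mu,\sigma$. Let $X_j$ be $M^{-1/2}$ times the indicator of block $j$. This scaling does not affect $Xw^N$. If $k$ is below a fixed constant, the instance $\mathcal Y=\{0\}$ suffices. So assume that $k$, and hence $M$, is large, and round $k$ down to an even number.

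Put $l=\lfloor M/4\rfloor$ and $\Delta=k^{1/4}\sqrt M$. Then $\sqrt M\le\Delta\le M^{3/4}\le l$. In each block:

- $k/2$ decisions equal $t\in[0,1]$, and another $k/2$ equal $1-t$;
- $2l$ further decisions, called *free*, lie in $[0,1]$ and sum to $l+\Delta t$.

All remaining decisions are fixed at zero. This uses $k$ equations per block, so $2kp\le m$ half-spaces in total. The decisions in a block sum to $S_0+\Delta t$, where $S_0=k/2+l$. Choose $\check w$ so that $\check z_n=-\lambda(1-\mu)^2S_0/M$ on every block.

Fix a block, and minimize (4) over its free decisions. The result is convex in $t$, with derivative almost everywhere equal to

$$\mu W+\Delta\Big[q(t)+(1-\mu)\bar\epsilon+\lambda(1-\mu)^2\Delta t/M\Big].\tag{17}$$

Here $W$ is the total noise on the decisions equal to $t$ minus that on the decisions equal to $1-t$, and $\bar\epsilon$ is the mean noise in the block. The term $q(t)$ is the $(l+\lceil\Delta t\rceil)$th smallest of the values $\mu\epsilon_n$ at the free points. The variable $W\sim\mathcal N(0,\sigma^2k)$ is uncorrelated with $\bar\epsilon$ and the free noises, and so is independent of them.

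For a suitable constant $C_1$ and large $M$, the number of free values below $C_1\Delta/M$ has mean at least $l+4\Delta$. The number below $-C_1\Delta/M$ has mean at most $l-4\Delta$. Both counts have variance at most $l/2\le\Delta^2/8$. By Chebyshev's inequality, $\sup_{0<t\le1}|q(t)|\le C_1\Delta/M$ with probability at least $15/16$. Also, $|\bar\epsilon|\le2\sigma\Delta/M$ with probability at least $3/4$.

Thus, on an event of probability at least $1/2$ determined by $\bar\epsilon$ and the free noises, the second term of (17) is at most $C_2\Delta^2/M=C_2\sqrt k$ in absolute value for all $t$. Condition on these variables within that event. The optimal $t$ is zero if $\mu W>C_2\sqrt k$, and one if $\mu W<-C_2\sqrt k$. Each case has probability bounded below by a positive constant.

By Proposition 1, $w_j^N$ is a function of $\bar\epsilon$ plus $\lambda(1-\mu)\Delta t/\sqrt M$. Its conditional variance is therefore at least a positive constant times $\Delta^2/M=\sqrt k$. Summing over the blocks gives

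$$\inf_{w_0}\mathbb E\|w^N-w_0\|^2\ge c_0\,p\sqrt k/N$$

for a constant $c_0>0$, which is of order $\sqrt{p(p+m_*)}/N$. $\square$
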